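# A SHORT PROOF OF THE ACCURACY BOUNDS FOR INEXACT RESIDUAL-UPDATING SPLITTING ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Rozložník showed that, under contraction conditions on the perturbed iteration matrices, the residual-updating form of a matrix splitting iteration has limiting error and residual proportional to the unit roundoff, even when its inner systems are solved to a much coarser tolerance. We give a short proof of their componentwise and normwise bounds in the same error model. The inner solve is estimated once, and the recurrences are written for the error and the residual enlarged by a fixed rounding allowance. No higher-order terms are neglected, and the tolerance enters the bounds only through the contraction matrices. Two factors in the original componentwise residual contraction matrix are interchanged, and an example shows that this correction is needed. The argument also applies to two-step methods.

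**Key words.** matrix splitting, inexact inner solve, iterative refinement, rounding error analysis

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb C^{n,n},\quad b\in\mathbb C^n,$$

be a nonsingular linear system, and let $A=M-N$ with $M$ nonsingular. The associated stationary iteration can be implemented as the *direct-splitting scheme* $Mx_{k+1}=Nx_k+b$ or as the *residual-updating scheme* $x_{k+1}=x_k+M^{-1}(b-Ax_k)$. Higham and Knight [4] analyzed the first scheme with inner systems solved to working accuracy; see also [3, Chapter 17]. Bai and Rozložník [1] allowed the inner solves a backward error $\tau$ far above the unit roundoff $u$. Their bounds for the first scheme are proportional to $\tau$. Their main result [1, Theorems 2.3 and 2.4] gives bounds proportional to $u$ for the second, provided that majorants of the perturbed iteration matrices are contractive.

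The closest related analyses concern iterative refinement; see [5, 8, 2, 9] and [3, Chapter 12]. Applied to a splitting, they count the difference between $M$ and $A$ as solver error, and their forward bounds carry $A^{-1}$ where those of [1] carry $M^{-1}$. Recent work treats the direct-splitting scheme in mixed precision [6] and stationary iterations as inner solvers for refinement [10]. We know of no proof of the bounds in [1] other than the original one.

That proof passes every rounding error through the perturbed inverse $(M+\Delta M_k)^{-1}$. It needs two estimates of the correction and four Neumann series bounds: for this inverse, for its product with $A$, and for the perturbations of the two iteration matrices. Terms of second order in $u$ are dropped, and the normwise result is left to an analogous argument.

We replace these estimates by one linear inequality for the correction and a change of unknown. If $s$ bounds the rounding error in the computed residual, we track

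$$|x-\hat x_k|+|A^{-1}|s\qquad\text{and}\qquad |b-A\hat x_k|+s .$$

The error of the inner solver is bounded by multiples of these quantities. It therefore goes entirely into the contraction matrices, and no mixed terms in $\tau$ and $u$ remain to be estimated. The resulting bounds are also stronger, since the factor $(I-\tau|M^{-1}||M|)^{-1}$ in the forcing terms of [1] disappears.

The inequality for the correction is the classical componentwise perturbation argument; see [7] and [3, Chapter 7]. Describing an inner solver by its relative error follows [5, 2, 9]. A normwise analogue of our first quantity occurs in [9, (15)] as an intermediate bound, which is then split into its two parts. Our contribution is to keep the sum as the unknown of the recurrence.

Section 2 contains the proof, and section 3 carries it over to two-step methods. Section 4 gives two examples, and section 5 concludes.

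Hats mark computed quantities, and we write

$$e_j=x-\hat x_j,\qquad r_j=b-A\hat x_j=Ae_j,\qquad \mu_k=\max_{0\le j\le k}|\hat x_j| .$$

The constant $\varepsilon=\mathcal O(u)$ bounds the rounding error of a matrix-vector product followed by an addition, and $\rho(\cdot)$ is the spectral radius. Unless one is specified, **the symbol $|\cdot|$ may be read in either of two ways**. In the componentwise reading, moduli, maxima, and inequalities are taken entry by entry. In the normwise reading, $|\cdot|$ is the Euclidean norm $\|\cdot\|$, and expressions built from moduli are scalars, with $I=1$ and $\rho(t)=t$. In both readings $|\cdot|$ is homogeneous, subadditive, and submultiplicative, and $(I-K)^{-1}=\sum_{i\ge0}K^i\ge I$ whenever $K\ge0$ and $\rho(K)<1$. The proofs use no other outside facts.

## 2. One-step matrix splitting iteration methods

Put $H=M^{-1}$, $G=I-HA$, and $F=I-AH$. Then

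$$AG=FA,\qquad A^{-1}=GA^{-1}+H,\qquad I=F+AH. \tag{2.1}$$

### 2.1. Bounds for the direct-splitting scheme

We recall the standard bounds [4, 1] for comparison only. The computed iterates are assumed to satisfy

$$(M+\Delta M_j)\hat x_{j+1}=N\hat x_j+b+\Delta b_j,\quad |\Delta M_j|\le\tau|M|,\quad |\Delta b_j|\le\varepsilon(|N||\hat x_j|+|b|). \tag{2.2}$$

**Theorem 2.1.** *Assume (2.2), and put $f=\tau|M|\mu_{k+1}+\varepsilon(|N|\mu_k+|b|)$. Then*

$$|e_{k+1}|\le|G^{k+1}e_0|+\sum_{i=0}^k|G^i||H|f,\qquad |r_{k+1}|\le|F^{k+1}r_0|+\sum_{i=0}^k|F^i||AH|f .$$

*Proof.* Subtracting (2.2) from $Mx=Nx+b$ gives $e_{j+1}=Ge_j+Hf_j$ and $r_{j+1}=Fr_j+AHf_j$, where $f_j=\Delta M_j\hat x_{j+1}-\Delta b_j$. Iterate, and use $|f_j|\le f$ for $j\le k$. ∎

Here $\Delta M_j$ multiplies the iterate, so $\tau$ appears in the forcing term $f$.

### 2.2. Bounds for the residual-updating scheme

We use the error model of [1, (2.24)–(2.26) and (2.33)–(2.35)]:

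$$\hat r_j=r_j+\Delta r_j,\qquad |\Delta r_j|\le\varepsilon(|b|+|A||\hat x_j|), \tag{2.3}$$

$$(M+\Delta M_j)\hat z_j=\hat r_j,\qquad |\Delta M_j|\le\tau|M|, \tag{2.4}$$

$$\hat x_{j+1}=\hat x_j+\hat z_j+\Delta x_j,\qquad |\Delta x_j|\le u(|\hat x_j|+|\hat z_j|). \tag{2.5}$$

Let $K=\tau|H||M|$. When $\rho(K)<1$, put $S=(I-K)^{-1}$ and

$$\begin{aligned}
D_G&=KS|HA|, &\qquad P&=|G|+D_G,\\
D_F&=(\tau|AH||M|+u|A|)\,S|H|, & Q&=|F|+D_F .
\end{aligned}$$

Finally, let $\gamma=\varepsilon+u+\varepsilon u=\mathcal O(u)$.

**Theorem 2.2.** *Assume (2.3)–(2.5) and $\rho(K)<1$. Fix $k\ge0$, and put $s=\gamma(|b|+|A|\mu_k)$. Then, in either reading of $|\cdot|$,*

$$|e_{k+1}|\le P^{k+1}\big(|e_0|+|A^{-1}|s\big)+\sum_{i=0}^kP^i\big(2|H|s+u\mu_k\big), \tag{2.6}$$

$$|r_{k+1}|\le Q^{k+1}\big(|r_0|+s\big)+\sum_{i=0}^kQ^i\big(2|AH|s+u|A|\mu_k\big). \tag{2.7}$$

*Proof.* Let $0\le j\le k$.

*The inner solve.* By (2.4), its error is $g_j:=\hat z_j-H\hat r_j=-H\Delta M_j\hat z_j$. Hence $|\hat z_j|\le|H\hat r_j|+K|\hat z_j|$, so $|\hat z_j|\le S|H\hat r_j|$, and therefore

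$$|g_j|\le D_G|A^{-1}\hat r_j|,\qquad |Ag_j|+u|A||\hat z_j|\le D_F|\hat r_j|. \tag{2.8}$$

*The outer step.* Define

$$v_j=|e_j|+|A^{-1}|s,\qquad w_j=|r_j|+s .$$

By (2.3), $|\Delta r_j|+u|\hat r_j|\le s$. Since $(1+u)\hat r_j=r_j+(\Delta r_j+u\hat r_j)$, it follows that

$$(1+u)|A^{-1}\hat r_j|\le v_j,\qquad |\hat r_j|\le w_j . \tag{2.9}$$

By (2.5),

$$e_{j+1}=Ge_j-H\Delta r_j-g_j-\Delta x_j .$$

Take moduli in this identity, using $|\hat z_j|\le|H||\hat r_j|+|g_j|$, and also in its product with $A$. With (2.8) and (2.9), we get

$$\begin{aligned}
|e_{j+1}|&\le|G||e_j|+|H|\underbrace{\big(|\Delta r_j|+u|\hat r_j|\big)}_{\le\, s}+\underbrace{(1+u)|g_j|}_{\le\, D_Gv_j}+u\mu_k,\\
|r_{j+1}|&\le|F||r_j|+|AH|\underbrace{|\Delta r_j|}_{\le\, s}+\underbrace{|Ag_j|+u|A||\hat z_j|}_{\le\, D_Fw_j}+u|A|\mu_k .
\end{aligned}$$

To these add, respectively, the following consequences of (2.1):

$$|A^{-1}|s\le|G||A^{-1}|s+|H|s,\qquad s\le|F|s+|AH|s. \tag{2.10}$$

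The result is

$$v_{j+1}\le Pv_j+2|H|s+u\mu_k,\qquad w_{j+1}\le Qw_j+2|AH|s+u|A|\mu_k .$$

Iterating gives (2.6) and (2.7). ∎

It remains to put the bounds in the form given in [1]. There, $k$ is taken sufficiently large and the vanishing terms $P^{k+1}|e_0|$ and $Q^{k+1}|r_0|$ are omitted. We write $\lessapprox$ for a bound that holds with these terms restored, for all $k$ beyond an index depending only on $P$ and $Q$.

In the componentwise reading, let $\Delta G$ and $\Delta F$ have the moduli $D_G$ and $D_F$ and the entrywise phases of $G$ and $F$. Then $|G+\Delta G|=P$ and $|F+\Delta F|=Q$. In the normwise reading, $P<1$ and $Q<1$ are exactly the conditions [1, (2.36) and (2.37)].

**Corollary 2.3** ([1, Theorems 2.3 and 2.4]). *Assume (2.3)–(2.5), and let $\rho(K)$, $\rho(P)$, and $\rho(Q)$ be less than $1$. In the componentwise reading,*

$$|e_{k+1}|\lessapprox\sum_{i=0}^k|G+\Delta G|^i\Big[3\gamma\,S|M^{-1}||A|(|x|+\mu_k)+u\mu_k\Big], \tag{2.11}$$

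$$|r_{k+1}|\lessapprox\sum_{i=0}^k|F+\Delta F|^i\Big[3\gamma\,|AM^{-1}|S(|b|+|A|\mu_k)+u|A|\mu_k\Big], \tag{2.12}$$

*and the displayed factors $S$ may be deleted. In the normwise reading, for $x\neq0$, $t=\tau\|M\|\|M^{-1}\|$, and $\theta_k=\mu_k/\|x\|$,*

$$\|e_{k+1}\|\lessapprox3\gamma\,\frac{(1+\theta_k)\big(\|M^{-1}\|\|A\|+1-t\big)}{1-\|G\|-t\,(1-\|G\|+\|I-G\|)}\,\|x\|,$$

$$\|r_{k+1}\|\lessapprox3\gamma\,\frac{\|I-F\|\,\|b\|+\big(\|I-F\|+1-t\big)\theta_k\|A\|\|x\|}{1-\|F\|-t\,(1-\|F\|+\|I-F\|)-u\|M^{-1}\|\|A\|}.$$

*Proof.* By (2.10), $|A^{-1}|s\le(I-P)^{-1}|H|s$. The tail of a convergent nonnegative series is eventually at most its partial sum. Thus, for large $k$,

$$P^{k+1}|A^{-1}|s\le\sum_{i>k}P^i|H|s\le\sum_{i=0}^kP^i|H|s .$$

Likewise, $Q^{k+1}s\le\sum_{i=0}^kQ^i|AH|s$. With $|b|\le|A||x|$, Theorem 2.2 now gives (2.11) and (2.12) without the factors $S$. Inserting $S\ge I$ only enlarges the bounds. In the normwise reading, bound the sums by $1/(1-P)$ and $1/(1-Q)$ and use $u\le3\gamma$. The two displayed denominators equal $(1-t)(1-P)$ and $(1-t)(1-Q)$. ∎

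The matrices $D_G$ and $D_F$ are the bounds on $|\Delta G|$ and $|\Delta F|$ given in the proof of [1, Theorem 2.3], with one correction: where $D_F$ has $S|H|$, that proof has $|H|S$. The order is immaterial for norms. Componentwise, (2.12) is false with the original order, as Example 4.2 shows.

The role of $\Delta G$ and $\Delta F$ in [1] is to majorize the perturbed iteration matrices. Our proof does not need this property, but it follows from the estimate of the inner solve. Applied to the right-hand sides $0$, $A$, and $I$, that estimate shows that $\widetilde H_j=(M+\Delta M_j)^{-1}$ exists and that

$$|I-\widetilde H_jA|\le P,\qquad |I-A\widetilde H_j|+u|A||\widetilde H_j|\le Q,\qquad |\widetilde H_j|\le S|H| .$$

Any other $P$ and $Q$ that satisfy the first two inequalities for all $j$ can also be used. Run the outer step with $\widetilde H_j$ in place of $H$, so that $g_j=0$. Since $A\widetilde H_j=AH(I-\Delta M_j\widetilde H_j)$, this gives (2.6) and (2.7) for those majorants, with $S|H|$ and $|AH|(I+\tau|M|S|H|)$ in place of $|H|$ and $|AH|$.

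## 3. Two-step matrix splitting iteration methods

Let $A=M_1-N_1=M_2-N_2$ with $M_1$ and $M_2$ nonsingular. Put $H_l=M_l^{-1}$ and $W=M_1+M_2-A$. Alternating between the two splittings gives $x_{k+1}=x_k+H(b-Ax_k)$, where now $H=H_2WH_1$. We again set $G=I-HA$ and $F=I-AH$. The model of [1, (3.12)–(3.15)] keeps (2.3) and (2.5) and replaces (2.4) by

$$\hat z_j=(M_2+\Delta M_2^{(j)})^{-1}(W+\Delta W_j)(M_1+\Delta M_1^{(j)})^{-1}\hat r_j, \tag{3.1}$$

where $|\Delta M_l^{(j)}|\le\tau_l|M_l|$ and $|\Delta W_j|\le E:=\varepsilon(|M_1|+|M_2|+|A|)$. Denote the matrix product in (3.1) by $H+\Delta H_j$.

**Theorem 3.1.** *Assume (2.3), (3.1), and (2.5). Let $D_G$ and $D_F$ satisfy, for all $j$,*

$$|\Delta H_jA|\le D_G,\qquad |A\Delta H_j|+u|A||H+\Delta H_j|\le D_F .$$

*Then (2.6) and (2.7) hold with $P=|G|+D_G$ and $Q=|F|+D_F$. If $\rho(\tau_l|H_l||M_l|)<1$ for $l=1,2$, one may take $D_G=Z|A|$ and $D_F=|A|\big((1+u)Z+u|H|\big)$, where*

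$$Z=S_2|H_2|(|W|+E)S_1|H_1|-|H_2||W||H_1|,\qquad S_l=(I-\tau_l|H_l||M_l|)^{-1}.$$

*Proof.* The vector $g_j=\Delta H_j\hat r_j$ satisfies (2.8). The outer step in the proof of Theorem 2.2 uses nothing else about the inner solver, so it applies unchanged. For the last assertion, the estimate of the inner solve gives

$$|(M_l+\Delta M_l^{(j)})^{-1}-H_l|\le(S_l-I)|H_l| .$$

Expanding the product in (3.1) then yields $|\Delta H_j|\le Z$. ∎

The two-step results [1, Theorems 3.3 and 3.4] are stated without proof and without specifying $\Delta G$ and $\Delta F$. Read $|G+\Delta G|$ and $|I-G-\Delta G|$ there as the majorants $|G|+D_G$ and $|I-G|+D_G$, and likewise for $F$. When $\rho(P),\rho(Q)<1$, those results then follow as in Corollary 2.3, because $|H|\le|I-G||A^{-1}|$ and $AH=I-F$.

## 4. Examples

Both examples are exact calculations within the error models of section 2. The first shows that the two schemes differ in their actual limiting accuracy, and not only in their upper bounds.

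*Example 4.1.* Let $\rho(G)<1$, $b\ne0$, and $\Delta M_j=\tau M$ with $\tau>0$, and let all other errors vanish. The direct-splitting scheme has iteration matrix $G/(1+\tau)$ and converges to a vector $y$ with $b-Ay=\tau My\ne0$. The residual-updating scheme has iteration matrix $(G+\tau I)/(1+\tau)$ and converges to $x$.

The second example shows that the order of the factors in $D_F$ matters.

*Example 4.2.* Let $0<\varepsilon=u\le1/24$ and $\tau=(1-\sqrt u)/6$, and take

$$B=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A=M=\begin{pmatrix}0&B\\I&0\end{pmatrix},\qquad b=(1,-1,0,0)^T .$$

Then $G=F=0$. The matrix $C=|B||B^{-1}|=B^2/3$ is symmetric with eigenvalues $3$ and $1/3$, and

$$|M||H|=\operatorname{diag}(C,I),\qquad |H||M|=\operatorname{diag}(I,C).$$

Hence $\rho(K)=3\tau<1/2$, $\|S\|\le2$, and $\rho(P)=\lambda:=3\tau/(1-3\tau)<1$. The bound on $|\Delta F|$ printed in [1] is

$$(\tau+u)|M||H|S=(\tau+u)\operatorname{diag}\big(C/(1-\tau),\,(I-\tau C)^{-1}\big),$$

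whose norm is at most $3/4$.

Choose $\hat x_0=x$, $\Delta x_j=0$, and $\Delta r_j=(-1)^jub$. In every inner solve, replace the block $B$ by $B-3\tau B^{-1}$, which is admissible because $3|B^{-1}|=B$. Then $A\widetilde H_jb=(1+\lambda)b$, so

$$r_j=(-1)^j\alpha_jb,\qquad \alpha_0=0,\qquad \alpha_{j+1}=\lambda\alpha_j+(1+\lambda)u .$$

Thus $\alpha_j$ increases to $u/(1-6\tau)=\sqrt u$, and the iterates are bounded uniformly in $j$ and $u$. With the printed bound on $|\Delta F|$, the right-hand side of (2.12) would be $\mathcal O(u)$ uniformly in $k$. That version therefore fails as $u\to0$, whatever constant is allowed. In contrast, our $Q$ is symmetric here and satisfies $1-\rho(Q)=(\sqrt u-3u)/(1-3\tau)$, so Corollary 2.3 gives the correct order $\sqrt u$.

## 5. Concluding remarks

The accuracy bounds for the residual-updating scheme rest on two facts. The error of the inner solver is bounded relative to the computed residual it receives, as in (2.8). The rounding allowance of that residual obeys the same kind of recurrence as the error, as in (2.10). Adding the allowance to the error proves the componentwise and normwise bounds together, for one-step and two-step methods alike.

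As in [1], the bounds involve the size $\mu_k$ of the iterates, and they guarantee a small limiting error and residual only when $P$ and $Q$ are sufficiently contractive. Example 4.2 shows that the tolerance can affect the limiting accuracy through these matrices.
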